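# Tight Loss and Privacy Bounds for Online Collaborative Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative recommendation system passes information about its voters to the client it serves. Gilbert, Liu and Yu determined the best loss and the best differential privacy of an online system of this kind, each up to a logarithmic factor. We remove both factors. We prove a stronger lower bound on the privacy parameter, and we give an algorithm that matches it for all target losses down to the order of the non-private optimum. We also obtain tight bounds for approximate differential privacy, where the dependence on the number of rounds can be removed. Finally, we quantify the extra cost of protecting voters when the client is not promised any like-minded peers.

## 1 Introduction

Consider a service that offers a few new objects every day. A population of voters says which objects they prefer, the service recommends one object to a client, and the client reports whether he or she likes it. To do well, the service must find the voters who share the client's taste and follow them. Its recommendations therefore carry information about their votes.

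Gilbert, Liu and Yu [9] studied this tension using differential privacy [6]. Suppose that there are $T$ rounds and at most $n$ voters, that at least $P$ voters each vote for at most $R$ objects the client dislikes, and that the client likes several objects in at most $D$ rounds. Their p-REC algorithm has expected loss $O((R+1)\log\frac nP)$ and privacy parameter $\epsilon=O(\frac1P(D+R+1)\log\frac T{R+1})$. Their lower bounds are $\Omega(R+\log\frac nP)$ for the loss and, for loss $O(T^\beta)$ with $\beta<1$, $\Omega(\frac1P(D+R+\log T))$ for $\epsilon$. In both cases the upper bound is a product and the lower bound is a sum.

We first show that the product is the truth for privacy, unless $D$ is nearly as large as $T$. The proof hides informative rounds among ordinary ones. An accurate algorithm must reveal where those rounds are, which costs a logarithmic factor per round.

We then show that the sum is the truth for loss. Our algorithm, h-REC, has loss $O(R+\log\frac nP)$ together with optimal privacy. With other parameters it is also optimal for $(\epsilon,\delta)$-differential privacy. There, the number of peers needed grows like $\sqrt{D+R}$ and does not grow with $T$. Section 4 gives the precise statements.

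## 2 Model and Problem Statement

### 2.1 Recommendation System Model

We use the model of [9]. In each of $T$ rounds, $m\ge2$ new objects arrive, numbered $0,\dots,m-1$, and the client likes at least one. Every voter in a set $\mathcal U$ votes for one object. The algorithm sees the votes, recommends an object $b_t$, and learns only whether the client likes $b_t$. Its *loss* is the number of disliked recommendations. Its output is $b=(b_1,\dots,b_T)$.

An *input* consists of the client's preferences and all the votes. A *peer* is a voter who votes for at most $R$ disliked objects. An input is *legal* if it has at most $n$ voters, at least $P$ peers, and at most $D$ rounds in which the client likes more than one object. Here $D,R\in\{0,\dots,T\}$. As in [9], the algorithm knows these parameters, $P\ge 6m$, and $m$ is a constant. Hidden constants may depend on $m$.

### 2.2 Differential Privacy in Recommendation Systems

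Two inputs are *adjacent* if one is obtained from the other by deleting a voter together with all of his or her votes. We write $\Pr$ and $\Pr'$ for probabilities in the two executions.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-private* if $\Pr[b\in S]\le e^\epsilon\Pr'[b\in S]+\delta$ for every set $S$ and every ordered pair of adjacent legal inputs. It is *$(\epsilon,\delta)$-private on all inputs* if this holds for all adjacent pairs, legal or not.

The case $\delta=0$ is called *pure* privacy. The definition in [9] does not mention legality, but the privacy proof of p-REC uses the presence of $P$ peers. Theorem 3 shows that such a promise is necessary for that result.

### 2.3 Attack Model, Power of the Adversary

Our lower bounds use inputs fixed in advance. Our upper bounds allow an adaptive adversary, which chooses the votes and preferences of round $t$ as a function of $b_{<t}$. It does not see the algorithm's coins, and we may condition on its own coins. Where legality is required, it must hold along every sequence $b$.

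### 2.4 Notations and Loss/Privacy Goal

An algorithm *has loss $L$* if its expected loss is at most $L$ on every legal input. Given $L$ and $\delta$, we seek the smallest possible $\epsilon$. Put
$$K=D+R+1,\qquad \ell=\ln\frac1\delta,\qquad L_0=8m\Big(2R+3+\ln\frac nP\Big),\qquad c=2^{-16},$$
$$\epsilon_{\rm pure}=\frac1P\Big(K\ln\Big(2+\frac T{K+L}\Big)+\ln\frac TL\Big),\qquad 
\epsilon_{\rm apx}=\frac K{P^2}+\frac{\sqrt{K\ell}+\ell}P .$$
For $\delta=0$ we set $\ell=\epsilon_{\rm apx}=\infty$. We write $z_+=\max\{z,0\}$.

## 3 Related Work

**Recommendation Systems and Online Learning.** The closest work is [9], and we know of no later improvement in its model. Without privacy, additive mistake bounds go back to exponential weighting [14], and Filmus et al. [8] give optimal ones under bandit feedback. Work on private prediction from experts, such as [1, 13], protects the losses of one round. It does not protect an expert's whole advice sequence, which is the requirement here.

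**Private Algorithms.** From [9] we keep three ideas: suppressing unpopular objects, penalizing two kinds of disagreement differently, and charging privacy leakage to those penalties. Capping exponential weights is the projection method of Herbster and Warmuth [11]. Hsu, Roth and Ullman [12] exploited its low sensitivity for privacy.

Shifting a secret threshold between two executions comes from the sparse vector technique [7, 15]. A single random radius shared by many coordinates appears in the $L_\infty$ mechanism [10, 16]. Dagan and Kur [5] used bounded noise to avoid a union bound over queries. Our moment calculation is in the style of [2].

**Lower Bounds for Differential Privacy.** Lemma 8 is a packing argument in the spirit of [10], adapted to an algorithm that receives feedback. Lemma 9 uses Tardos's fingerprinting code [17], its connection to privacy [3], and the grouping argument of Steinke and Ullman [16]. Section 8 adapts the interval-halving argument of Cohen et al. [4]. We prove the versions that we need.

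## 4 Our Results and Contributions

**Main results.** We begin with the lower bound.

**Theorem 1.** *Let $n\ge2P$, $1\le L\le cT$ and $0\le\delta\le c/P^2$. Every $(\epsilon,\delta)$-private algorithm with loss $L$ has $\epsilon=\Omega(\min\{\epsilon_{\rm pure},\epsilon_{\rm apx}\})$, even against an oblivious adversary.*

The h-REC algorithm of Section 7.2 matches it.

**Theorem 2.** *The following hold against an adaptive adversary.*

*(a) For $2L_0\le L\le T$, the pure version of h-REC has loss $L$ and is $(O(\epsilon_{\rm pure}),0)$-private.*

*(b) For $0<\delta\le\frac12$, the approximate version of h-REC is $(O(\epsilon_{\rm apx}),\delta)$-private, and its loss on legal inputs is at most $L_0$ with probability one.*

By [9, Theorem 6], every algorithm, private or not, has worst-case expected loss $\Omega(R+\log\frac nP)$. So $L_0$ is optimal up to a constant when $n\ge 2P$. For $n\ge2P$, $2L_0\le L\le cT$ and $\delta\le c/P^2$, the best privacy parameter is therefore
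$$\Theta\big(\min\{\epsilon_{\rm pure},\epsilon_{\rm apx}\}\big).$$

The last result removes the promise from the privacy guarantee.

**Theorem 3.** *(a) Under the hypotheses of Theorem 1, an algorithm with loss $L$ that is $(\epsilon,\delta)$-private on all inputs has $\epsilon=\Omega(\frac1P\min\{T,\ell\})$. If also $\epsilon\le\frac1{10}$ and $\delta\ge e^{-T}$, then $\epsilon=\Omega(\epsilon_{\rm apx}+\frac1P\ln\frac TL)$.*

*(b) For $P\ge12m$ and $0<\delta\le\frac12$, there is an algorithm with loss $O(L_0)$ that is $(O(\epsilon_{\rm apx}+\frac1P\ln T),\delta)$-private on all inputs, even against an adaptive adversary.*

**Discussion of our results.** When $D,R,L\le T^\beta$ for a constant $\beta<1$, and $L$ is at least a suitable constant times $L_0$, the comparison with [9] is as follows.

| | Lower bound in [9] | Upper bound in [9] | This paper |
|---|---|---|---|
| Loss | $R+\log\frac nP$ | $(R+1)\log\frac nP$ | $\Theta(R+\log\frac nP)$ |
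| $\epsilon P$, pure | $K+\log T$ | $K\log T$ | $\Theta(K\log T)$ |
| $\epsilon P$, approximate | none | $K\log T$ | $\Theta(\min\{K\log T,\ \frac KP+\sqrt{K\ell}+\ell\})$ |

For larger $D$, Theorem 2 also improves the pure privacy guarantee of p-REC. If $D=\Theta(T)$ and $R=0$, it gives $O(T/P)$ in place of $O(T\log T/P)$.

Without the promise, pure privacy forces $\epsilon=\Omega(T/P)$. Approximate privacy remains affordable: the two parts of Theorem 3 match in their common range whenever $L\le T^\beta$. We have not optimized the constants or the dependence on $m$.

## 5 Preliminaries

Suppose two inputs are joined by at most $g$ adjacent steps, and Definition 1 applies to each step. Iterating the definition gives, for every event $E$,
$$\Pr[E]\le e^{g\epsilon}\Pr{}'[E]+ge^{(g-1)\epsilon}\delta. \tag{1}$$
By averaging, (1) also holds when the pair of inputs is random and $E$ depends on that randomness.

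For lower bounds we may assume $m=2$. Indeed, pad each round with objects that nobody likes or votes for. When the algorithm recommends one of these, answer "dislike" and output object $0$ instead. This preserves privacy and does not increase the loss.

**Lemma 4.** *If $0<z\le\frac18$, $\delta\le c/P^2$ and $\frac12\le e^{2P\epsilon}(z+2P\delta)$, then $\epsilon=\Omega(\frac1P\min\{\ln\frac1z,\ell\})$.*

*Proof.* We have $2P\delta\le\sqrt\delta\le\frac18$. With $u=\max\{z,\sqrt\delta\}\le\frac18$, it follows that $e^{2P\epsilon}\ge\frac1{4u}\ge u^{-1/3}$. ∎

The next lemma describes the sampling rule of our algorithm.

**Lemma 5.** *Let $a\ge1$ and let $y,y'\in\mathbb R_{\ge0}^m$ be nonzero. Put $q_j=(y_j/\|y\|_a)^a$, define $q'$ likewise, and let $\Delta=\|y-y'\|_a/\|y\|_a$.*

*(i) If $y\le y'$ coordinatewise, then $q_j\le e^{a\Delta}q_j'$.*

*(ii) If $0<\gamma\le\frac12$ and $a=\ln\frac m\gamma$, then $\frac\gamma m+(1-\gamma)q_j\le e^{6a\Delta}\big(\frac\gamma m+(1-\gamma)q_j'\big)$.*

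*(iii) If $y\le y'$, $a=2$ and $\alpha\ge1$, then $\sum_{j:q_j>0}q_j(q_j/q_j')^\alpha\le e^{11\alpha^2\Delta^2}$.*

*Proof.* Part (i) follows from $y_j\le y_j'$ and $\|y'\|_a\le(1+\Delta)\|y\|_a$.

For (ii), let $u=y_j/\|y\|_a$ and $u'=y_j'/\|y'\|_a$. The triangle inequality gives $|u-u'|\le2\Delta$. The function $F(u)=(\frac\gamma m+(1-\gamma)u^a)^{1/a}$ is the $a$-norm of $(e^{-1},(1-\gamma)^{1/a}u)$. It is therefore $1$-Lipschitz and at least $e^{-1}$. Hence $F(u)/F(u')\le1+2e\Delta\le e^{6\Delta}$. Raise this to the power $a$.

For (iii), let $r_j=q_j/q_j'$ on the support of $q'$. By (i), $r_j\le r_*:=e^{2\Delta}$ and $\sum_jq_j'r_j=1$. If $\alpha\Delta>\frac12$, the sum is at most $e^{2\alpha\Delta}\le e^{4\alpha^2\Delta^2}$. So assume $\alpha\Delta\le\frac12$.

The vectors $\sqrt q$ and $\sqrt{q'}$ are the projections of $y/\|y\|_2$ and $y'/\|y\|_2$ onto the Euclidean unit ball, so their distance is at most $\Delta$. Thus
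$$\sum_jq_j'(r_j-1)^2=\sum_j\big(\sqrt{q_j}-\sqrt{q_j'}\big)^2(1+\sqrt{r_j})^2\le4r_*\Delta^2 .$$
Taylor's theorem gives $r^{\alpha+1}\le1+(\alpha+1)(r-1)+\alpha^2r_*^{\alpha-1}(r-1)^2$ on $[0,r_*]$. Therefore
$$\sum_jq_j'r_j^{\alpha+1}\le1+4\alpha^2\Delta^2e^{2\alpha\Delta}\le1+11\alpha^2\Delta^2 . \qquad ∎$$

## 6 The Special Setting where $D=R=0$

Here and in Section 7.1 we fix an algorithm as in Theorem 1, with $m=2$. For $v\in\{0,1\}^T$, let $C_v$ be the client who likes only $v_t$ in round $t$. Let $A$ and $A'$ be disjoint sets of $P$ voters each.

The following lemma extends [9, Lemma 8] to $\delta>0$ by the same argument. Its inputs are legal for every $D$ and $R$.

**Lemma 6.** $\epsilon=\Omega(\frac1P\min\{\ln\frac TL,\ell\})$.

*Proof.* Choose $v$ and a round $t$ uniformly, and let $v'$ be $v$ with bit $t$ flipped. Let $A$ vote $v$ and $A'$ vote $v'$. With both sets present, $b_t$ has the same distribution for $C_v$ and for $C_{v'}$. So the two probabilities of a loss in round $t$ sum to one.

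Delete $A'$ in the first case and $A$ in the second. Each deletion takes $P$ steps through legal inputs. Each resulting input is independent of $t$, so its probability of a loss in round $t$ is at most $L/T$. By (1), $1\le2e^{P\epsilon}(L/T+P\delta)$. Apply Lemma 4. ∎

## 7 The General Setting where $D+R\ge0$

### 7.1 Lower Bound

Assume $D+R\ge1$, and put $k=\min\{D+R,\lfloor cT\rfloor\}$ and $B=\lfloor T/k\rfloor$. Then $k=\Theta(K)$, $B\ge1/c$ and $kB\ge T/2$.

Both constructions below have the following form. Divide the first $kB$ rounds into $k$ consecutive blocks of length $B$. Independently choose a uniform $v\in\{0,1\}^T$ and a uniform *special* round $t_j$ in each block $j$. All other rounds are *ordinary*: everybody votes for $v_t$, and the client likes only $v_t$. The votes and preferences in round $t_j$ depend only on $j$, on $v_{t_j}$, and on independent auxiliary randomness. Every resulting input will be legal.

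The *plain run* of block $j$ continues the execution from the start of that block, with the same coins, as if all its rounds were ordinary. Let $Q_j$ be the set of rounds of block $j$ in which the plain run recommends $1-v_t$. Then $Q_j$ is independent of $t_j$. The true run agrees with the plain run before $t_j$. It also makes the same recommendation at $t_j$ if everybody votes for $v_{t_j}$ there.

**Lemma 7.** $\sum_j\Pr[t_j\in Q_j]\le k/8$.

*Proof.* If $t_j$ is the $i$th element of $Q_j$, the true run loses at least $i-1$ times in block $j$. Hence $\frac1B\sum_j\mathbb E\binom{|Q_j|}2\le L$. Let $\mu=\frac1k\sum_j\mathbb E|Q_j|$. Convexity gives $\mu(\mu-1)\le2BL/k$, so $\mu\le1+\sqrt{2BL/k}$. Thus
$$\frac1k\sum_j\Pr[t_j\in Q_j]=\frac\mu B\le\frac1B+\sqrt{\frac{4L}T}\le c+2\sqrt c<\frac18 . \qquad ∎$$

So the algorithm follows unanimous voters in most special rounds. If their votes mark those rounds, its output reveals the locations. If they do not, it can find the locations only by guessing.

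**Lemma 8.** $\epsilon=\Omega(\frac1P\min\{k\ln\frac T{k+L},\ell\})$.

*Proof.* In round $t_j$, let the client like $v_{t_j}$, and also the other object if $j\le D$. Let $v'$ be $v$ with all special bits flipped. The first input has only the voters $A$, who vote $v$. The second has only the voters $A'$, who vote $v'$. All these voters are peers, because $(k-D)_+\le R$. Adding $A'$ and then deleting $A$ joins the two inputs in $2P$ legal steps.

Let $E$ be the event that $b$ differs from $v$ in at least $k/2$ special rounds and in at most $4L$ ordinary rounds.

The string $v'$ is uniform and independent of the special rounds, so Lemma 7 applies to the second input with $v'$ in place of $v$. By Markov's inequality, each of the two conditions in $E$ fails there with probability at most $\frac14$. Hence $\Pr'[E]\ge\frac12$.

Now consider the first input. Let $h=\lceil k/2\rceil$ and $M=k+\lfloor4L\rfloor$. If $b_{t_j}\ne v_{t_j}$, then $t_j$ is the $i_j$th element of $Q_j$ for some $i_j\ge1$, and $b$ differs from $v$ at least $i_j$ times in block $j$. On $E$ this happens in some $h$ blocks, with indices summing to at most $M$.

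There are at most $2^k$ choices of blocks and $\binom Mh$ choices of indices. Each choice occurs with probability at most $B^{-h}$, because $Q_j$ is determined by the coins, $v$ and $t_1,\dots,t_{j-1}$. Using $hB\ge T/4$ and $(k+L)/T\le2^{-15}$, we get
$$\Pr[E]\le\Big(\frac{4eM}{hB}\Big)^h\le\Big(\frac{64e(k+L)}T\Big)^h\le\Big(\frac{k+L}T\Big)^{k/4}=:z\le\frac18 .$$
By (1), $\frac12\le e^{2P\epsilon}(z+2P\delta)$. Apply Lemma 4. ∎

When $k$ is large compared with $\ell$, we instead place a fingerprinting code in the special rounds.

**Lemma 9.** *If $k>9000\ell$, then $\epsilon^2=\Omega(k(\epsilon+\ell)/P^2)$.*

*Proof.* Let $g$ be the largest integer with $g\le P$ and $(g-1)\epsilon\le\ell/4$. Divide $2P$ voters into $N=\lceil2P/g\rceil\le3P/g$ groups of size at most $g$. Define $\omega_0\in(0,\frac\pi4)$ by $\sin^2\omega_0=\frac1{8N}$.

Independently for each block $j$, draw $\omega_j$ uniformly from $[\omega_0,\frac\pi2-\omega_0]$ and put $p_j=\sin^2\omega_j$. Then draw independent Bernoulli$(p_j)$ bits $X_{1j},\dots,X_{Nj}$. In round $t_j$, group $i$ votes for $X_{ij}$. The client likes object $1$ there, and also object $0$ if $j\le D$. All voters are peers, so the input remains legal while one group is deleted. Define
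$$Y_{ij}=\frac{X_{ij}-p_j}{\sqrt{p_j(1-p_j)}},\qquad Z_i=\sum_{j=1}^kb_{t_j}Y_{ij},$$
and note that $|Y_{ij}|\le\sqrt{8N}$.

*Some group is correlated with the output.* Let $f_j(x)=\Pr[b_{t_j}=1\mid(X_{ij})_i=x]$. Given these bits, $b_{t_j}$ is independent of $p_j$. Since $v_{t_j}$ is a fair bit independent of the history before $t_j$,
$$\Pr[t_j\in Q_j]=\tfrac12(1-f_j(\mathbf1))+\tfrac12f_j(\mathbf0).$$
So Lemma 7 gives $\sum_j(f_j(\mathbf1)-f_j(\mathbf0))\ge3k/4$.

Let $G_j(\omega)=\mathbb E[b_{t_j}\mid\omega_j=\omega]$. Differentiating the Bernoulli probabilities gives $G_j'(\omega)=2\,\mathbb E[b_{t_j}\sum_iY_{ij}\mid\omega_j=\omega]$. A union bound gives $G_j(\omega_0)\le f_j(\mathbf0)+\frac18$ and $G_j(\frac\pi2-\omega_0)\ge f_j(\mathbf1)-\frac18$. Integrating,
$$\sum_i\mathbb EZ_i=\frac{\sum_j\big(G_j(\frac\pi2-\omega_0)-G_j(\omega_0)\big)}{\pi-4\omega_0}\ge\frac k{2\pi}.$$
Put $z=k/(4\pi N)$. Some group $i$ has $\mathbb EZ_i\ge2z$. Since $Z_i\le k\sqrt{8N}$, it satisfies $\Pr[Z_i>z]\ge1/(36N^{3/2})$.

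*An absent group is not.* Delete group $i$, and condition on all randomness except its bits. The output is then fixed, and the $Y_{ij}$ are independent with mean zero and variance one. Bernstein's inequality gives
$$\Pr{}'[Z_i>z]\le\exp\Big(-\frac{z^2}{2k+\frac23z\sqrt{8N}}\Big)\le\exp\Big(-\frac k{500N^2}\Big).$$

*Comparison.* From $\delta\le c/P^2$ we have $72gN^{3/2}\le72(3P)^{3/2}\le\delta^{-3/4}$. So the additive term in (1) is at most $g\delta^{3/4}\le1/(72N^{3/2})$, and (1) yields
$$\delta^{3/4}\le\frac1{72N^{3/2}}\le\exp\Big(g\epsilon-\frac k{500N^2}\Big).$$
Taking logarithms and using $N\le3P/g$,
$$\frac{kg^2}{4500P^2}\le g\epsilon+\frac{3\ell}4\le\epsilon+\ell. \tag{2}$$
If $g=P$, then $\epsilon\le\ell$, and (2) contradicts $k>9000\ell$. So $g<P$, and maximality gives $g\epsilon>\ell/4$. Hence $5g\epsilon\ge\epsilon+\ell$. Together with (2), this gives $\epsilon^2\ge k(\epsilon+\ell)/(112500P^2)$. ∎

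*Proof of Theorem 1.* If $D+R=0$, then $\epsilon_{\rm pure}=O(\frac1P\ln\frac TL)$ and $\epsilon_{\rm apx}=O(\ell/P)$, so Lemma 6 suffices.

Otherwise $k=\Theta(K)$, $k\le K$ and $T/(k+L)\ge2^{15}$. So Lemmas 6 and 8 give $\epsilon=\Omega(\min\{\epsilon_{\rm pure},\ell/P\})$. If $k\le9000\ell$, then $\epsilon_{\rm apx}=O(\ell/P)$ and we are done. If $k>9000\ell$, Lemma 9 gives both $\epsilon=\Omega(k/P^2)$ and $\epsilon=\Omega(\sqrt{k\ell}/P)$. Since $\ell\le\sqrt{k\ell}$, we get $\epsilon=\Omega(\epsilon_{\rm apx})$. ∎

### 7.2 Algorithm

The h-REC algorithm ("h" for hidden) has two ingredients. The first is a capped exponential weight for each voter. The exponential decay gives the additive loss bound, and the cap limits the influence of any one voter. The second is a hidden integer $\tau$, drawn once, which sets how popular an object must be to be considered. Increasing $\tau$ by one compensates for adding or deleting a voter in all rounds at once.

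Let $\eta=(R+1)/K$ and $J=\lfloor P/(6m)\rfloor$, so that $J\ge P/(12m)$. The two versions use the following parameters.

| | $\kappa$ | $\gamma_\tau$ | $a$ |
|---|---|---|---|
| Pure | $\frac2J\ln\frac{4T}L$ | $\frac1{8T}\big(L+K\min\{1,(\frac{2\tau}J-1)_+\}\big)$ | $\ln(m/\gamma_J)$ |
| Approximate | $\frac1J\ln\frac2\delta$ | $0$ | $2$ |

Since $L\le T$ and $K\le3T$, we always have $\gamma_\tau\le\frac12$.

> **Algorithm h-REC.**
>
> *Initialization.* Give each voter the score $s_i=0$. Draw $\tau\in\{0,1,\dots\}$ with $\Pr[\tau\ge u]=e^{-\kappa u}$ for all integers $u\ge0$.
>
> *In each round:*
>
> 1. Find the least $\theta\ge0$ for which the weights $w_i=\min\{1,e^{\theta-s_i}\}$ have sum $W\ge P$.
> 2. Let $x_j$ be the total weight voting for object $j$, and let $x_{\max}=\max_jx_j$. Set
> $$y_j=\big(2x_j-x_{\max}+3\min\{\tau,J\}\big)_+,\qquad q_j=(y_j/\|y\|_a)^a .$$
> 3. With probability $\gamma_\tau$, recommend a uniformly random object. Otherwise draw the recommendation from $q$.
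> 4. If the client dislikes it, add $1$ to the score of each voter who voted for it. If the client likes it, add $\eta$ to the score of each voter who did not.

Given the past recommendations, the scores and weights do not depend on $\tau$. With $U=\sum_ie^{-s_i}$, we have $W=\max\{P,U\}$. Moreover $3J\le\frac P{2m}\le\frac12x_{\max}$, so
$$y_j>0\quad\Longrightarrow\quad x_j\ge\frac{x_{\max}}4\ge\frac W{4m}. \tag{3}$$

Call a round *covered* if at least $P$ voters have score at most $2R+1$ when it starts. Scores never decrease, so the covered rounds form an initial segment.

On a legal input every round is covered. Indeed, a peer's score rises only when the peer votes for a disliked object, or votes for a liked object while another liked object is recommended. So it never exceeds $R+\eta D\le2R+1$.

**Loss analysis of the h-REC algorithm.** For $0<\sigma\le1$, call a covered round *$\sigma$-productive* if voters of total weight at least $W/(4m)$ each gain at least $\sigma$ in score. A subscript $t$ denotes the value used in round $t$.

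**Lemma 10.** *Along every recommendation sequence,*
$$\sum_{t\ \eta\text{-productive}}\frac1{W_t}\le\frac{24mK}P .$$
*If there are at most $n$ voters, then at most $L_0$ rounds are $1$-productive.*

*Proof.* Fix $\sigma$ and put $\rho=\sigma/(8m)$. We use $1-e^{-\sigma}\ge\sigma/2$. Since $U_t$ never increases, the rounds fall into two phases.

While $U_t\ge P$, we have $w_i=e^{-s_i}$ and $W_t=U_t$. A productive round gives $U_{t+1}\le(1-\rho)U_t$. By a geometric series, the values $1/W_t$ of these rounds sum to at most $1/(\rho P)$. If $U_1\le n$, there are at most $1+\rho^{-1}\ln\frac nP$ such rounds.

Once $U_t<P$, we have $W_t=P$. Let $\psi(z)=e^z$ for $z\le0$ and $\psi(z)=1+z$ for $z\ge0$. Using the scores at the start of round $t$, define
$$\Phi_t=\min_{\theta\ge0}\Big(\sum_i\psi(\theta-s_i)-P\theta\Big).$$
The expression is convex in $\theta$, and $\psi'(z)=\min\{1,e^z\}$. So the algorithm's $\theta$ attains the minimum. The potential never increases, and taking $\theta=0$ shows $\Phi_t\le U_t<P$.

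Since $\psi'(z-u)\ge e^{-u}\psi'(z)$ for $u\ge0$, we have $\psi(z)-\psi(z-\sigma)\ge(1-e^{-\sigma})\psi'(z)$. Keeping $\theta$ fixed therefore shows that a productive round gives $\Phi_{t+1}\le\Phi_t-\rho P$.

After a covered round, some $P$ voters have score at most $2R+2$. As $\psi(z)\ge\max\{0,1+z\}$, this implies $\Phi_{t+1}\ge-(2R+1)P$. So the second phase has at most $(2R+2)/\rho$ productive rounds.

For $\sigma=\eta$, the sum over both phases is at most $8m(2R+3)/(\eta P)\le24mK/P$. For $\sigma=1$, the total count is at most $1+8m\ln\frac nP+8m(2R+2)\le L_0$. ∎

*Proof of Theorem 2, loss.* By (3), a disliked recommendation drawn from $q$ makes its round $1$-productive. There are at most $L_0$ of these, which settles the approximate version.

In the pure version, $\Pr[\tau>J/2]\le L/(4T)$, and $\gamma_\tau=L/(8T)$ for $\tau\le J/2$. So the expected number of uniform recommendations is at most $L/8+L/4$. The expected loss is at most $L_0+3L/8\le L$. ∎

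**Privacy analysis of the h-REC algorithm.** Fix two adjacent inputs, in either order. We compare the first execution with hidden value $\tau$ to the second with hidden value $\tau+1$, along the same recommendation sequence. Primes refer to the second execution. We consider only rounds covered in both executions. For legal inputs this means all rounds.

Call a round *charged* if it is $\eta$-productive in at least one execution. Let $\Delta_t=\|y-y'\|_a/\|y\|_a$ in round $t$.

**Lemma 11.** *If $\tau<J$, then $y\le y'$ in every round. For every $\tau$,*
$$\sum_{t\text{ charged}}\Delta_t\le\frac{432m^3K}P,\qquad\sum_{t\text{ charged}}\Delta_t^2\le V:=\frac{2592m^5K}{P^2}.$$

*Proof.* The common voters have the same scores in both executions. Adding a voter cannot increase $\theta$, so none of their weights increases. It also cannot decrease $W=\max\{P,U\}$. Hence their total loss of weight is at most the new voter's weight, which is at most $1$. It follows that $|x_j-x_j'|\le1$ and $|W-W'|\le1$.

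Consequently $2x_j-x_{\max}$ changes by at most $3$. This gives $|y_j-y_j'|\le6$ always, and $y_j\le y_j'$ when $\tau<J$. Since $\|y\|_a\ge x_{\max}\ge W/m$, we obtain
$$\Delta_t\le\frac{6m^2}{W_t}\le\frac{12m^2}{W_t'} .$$
Applying Lemma 10 to each execution proves the first sum. The second follows from $\Delta_t\le6m^2/P$. ∎

*Proof of Theorem 2(a), privacy.* Fix $b$ and $\tau$, and write $\gamma=\gamma_\tau$ and $\gamma'=\gamma_{\tau+1}$. Then $0\le\gamma'-\gamma\le K/(4TJ)$. In round $t$, with $j=b_t$,
$$\frac\gamma m+(1-\gamma)q_j\le e^{2(\gamma'-\gamma)}\Big(\frac{\gamma'}m+(1-\gamma')q_j\Big).$$
It remains to replace $q_j$ by $q_j'$ on the right. This costs nothing unless $q_j>q_j'$.

If $q_j>q_j'$, then $y_j>0$, and $y'$ is positive at some object other than $j$. By (3), a dislike makes the round $\eta$-productive in the first execution, and a like makes it $\eta$-productive in the second. So the round is charged.

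The replacement then costs a factor of at most $e^{6a\Delta_t}$. For $\tau<J$ this follows from Lemma 5(i). For $\tau\ge J$ it follows from Lemma 5(ii), since $\gamma'=\gamma_J$.

Multiply over the rounds. The value $\tau$ is exactly $e^\kappa$ times as likely as $\tau+1$, so Lemma 11 gives
$$\Pr[\tau,b]\le\exp\Big(\kappa+\frac K{2J}+\frac{2592m^3aK}P\Big)\Pr{}'[\tau+1,b].$$
Since $a=\ln\frac{8mT}{K+L}$, the exponent is $O(\epsilon_{\rm pure})$. Summing over $\tau$ completes the proof. ∎

*Proof of Theorem 2(b), privacy.* We have $\Pr[\tau\ge J]=\delta/2$. Fix $\tau<J$, draw $b$ from the first execution, and let $q^t,q'^t$ be the two sampling distributions in round $t$.

By Lemma 11, the support of $q^t$ lies in that of $q'^t$. So if $q^t\ne q'^t$, then $y'$ is positive at $b_t$ and at some other object. By (3), such a round is charged whatever the feedback. Hence
$$V_t:=\sum_{u\le t}\Delta_u^2\,\mathbf 1[q^u\ne q'^u]\le V .$$

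Let $\Lambda_t=\prod_{u\le t}q^u_{b_u}/q'^u_{b_u}$. Both $V_t$ and the coverage of round $t$ are determined by $b_{<t}$. By Lemma 5(iii), for $\alpha\ge1$ the process $\Lambda_t^\alpha e^{-11\alpha^2V_t}$, stopped after the last round covered in both executions, is a nonnegative supermartingale starting at $1$.

Put $\ell'=\ln\frac2\delta$ and $\alpha=1+\sqrt{\ell'/(11V)}$. By the maximal inequality, with probability at least $1-\delta/2$, all these rounds satisfy
$$\ln\Lambda_t\le11\alpha V+\frac{\ell'}\alpha\le11V+2\sqrt{11V\ell'}=:\epsilon_1 .$$
Thus, outside an event of probability at most $\delta$ over $(\tau,b)$, every prefix covered in both executions satisfies
$$\Pr[\tau,b_{\le t}]\le e^{\kappa+\epsilon_1}\Pr{}'[\tau+1,b_{\le t}]. \tag{4}$$
For legal inputs, take $t=T$ and sum over the pairs $(\tau,b)$ with $b\in S$ that satisfy (4). This gives $\Pr[b\in S]\le e^{\kappa+\epsilon_1}\Pr'[b\in S]+\delta$. Finally, $\kappa+\epsilon_1=O(\epsilon_{\rm apx})$. ∎

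## 8 Privacy on All Inputs

### 8.1 Lower Bound

*Proof of Theorem 3(a).* Take the client $C_v$ for a uniform $v$, and $P$ voters who vote $v$. The loss is at most $T/4$ with probability at least $\frac12$. After all voters are deleted, the loss is Binomial$(T,\frac12)$, and is at most $T/4$ with probability at most $e^{-T/8}$. Inequality (1) and Lemma 4 give the first claim. In particular $\epsilon>0$.

Now let $\epsilon\le\frac1{10}$ and $\ell\le T$. The first claim gives $\epsilon=\Omega(\ell/P)$. Combining it with Lemma 9, as in the proof of Theorem 1, gives $\epsilon=\Omega(\epsilon_{\rm apx})$.

For the remaining term we use the halving method of [4]. Let $g=\lfloor1/(5\epsilon)\rfloor$. Divide the $P$ voters into $N=\lceil P/g\rceil\le1+10\epsilon P$ groups of sizes $g_i\le g$. Put $M=\lceil32L\rceil$. Let $H$ be the first round in which the total loss reaches $M$, or $\infty$ if there is none. Suppose for a contradiction that $2^{N+1}M\le T$.

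We define random inputs $0,\dots,N$ and fixed nested intervals $I_0,\dots,I_N$. Write $\Pr_i$ for probability under input $i$, averaged over $v$, and put $u_i=\Pr_i[H\in I_i]$.

In input $0$ everybody votes $v$, and $I_0=\{1,\dots,2^{N+1}M\}$. Markov's inequality gives $u_0\le\frac1{32}$. For $i\ge1$, let $I_i$ be a half of $I_{i-1}$ with $\Pr_{i-1}[H\in I_i]\le u_{i-1}/2$. Obtain input $i$ from input $i-1$ by making group $i$ vote for object $0$ from round $\min I_i$ onward.

This change takes $2g_i$ adjacent steps, and $e^{2g_i\epsilon}\le\frac32$. So (1) gives $u_i\le\frac34u_{i-1}+3g_i\delta$. The two inputs agree before round $\min I_i$, so
$$\Pr\nolimits_i[H<\min I_i]\le\Pr\nolimits_{i-1}[H<\min I_{i-1}]+u_{i-1}.$$
Therefore
$$\Pr\nolimits_N[H\le\max I_N]\le\sum_{i=0}^Nu_i\le4(u_0+3P\delta)<\tfrac12 .$$
But in input $N$ everybody votes for $0$ throughout $I_N$. The loss in that interval is Binomial$(2M,\frac12)$, which is at least $M$ with probability at least $\frac12$. This is a contradiction.

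Hence $2^{N+1}M>T$, which gives $10\epsilon P\ge\log_2\frac T{132L}=\Omega(\ln\frac TL)$. ∎

### 8.2 Algorithm

We use a sparse vector test [7] to stop following the voters before too few good ones remain.

Run the approximate version of h-REC with $\lfloor P/2\rfloor$ in place of $P$ and $\delta/2$ in place of $\delta$. Coverage now refers to $\lfloor P/2\rfloor$ voters, and in an uncovered round h-REC recommends uniformly at random.

Let $F_t$ be the number of voters with score at most $2R+1$ at the start of round $t$. Draw independent Laplace variables $\xi_0,\dots,\xi_T$ of scale $\lambda=P/(16\ln(8T^2/\delta))$. Let $H$ be the first round with $F_H+\xi_H\le\frac34P+\xi_0$, or $T+1$ if there is none. From round $H$ onward, recommend uniformly at random.

*Proof of Theorem 3(b).* Except with probability $\delta/(4T)$, every $|\xi_t|$ is below $P/16$. In that case a legal input, which has $F_t\ge P$ throughout, gives $H=T+1$. So the expected loss is $O(L_0)$.

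For privacy, take any two adjacent inputs. We have
$$\Pr[\tau,H,b_{<H}]=\Pr\nolimits_{\text{h-REC}}[\tau,b_{<H}]\cdot\mu ,$$
where $\mu$ is the probability that the test returns $H$ on the fixed counts determined by $b_{<H}$. These counts differ by at most $1$ between the inputs. Decrease $\xi_0$ by $1$ and, if $H\le T$, decrease $\xi_H$ by $2$. This maps noise that returns $H$ on the first input to noise that returns $H$ on the second. Hence $\mu\le e^{3/\lambda}\mu'$.

When all the noise is below $P/16$ in absolute value, every round $t<H$ has $F_t>P/2$, and so is covered in both executions. We can then apply (4) to the prefix $b_{<H}$. Outside an event of probability at most $\delta/2+\delta/(4T)\le\delta$,
$$\Pr[\tau,H,b_{<H}]\le e^{\kappa+\epsilon_1+3/\lambda}\Pr{}'[\tau+1,H,b_{<H}].$$
The remaining recommendations do not depend on the input. Summing gives $(\epsilon,\delta)$-privacy on all inputs with $\epsilon=\kappa+\epsilon_1+3/\lambda=O(\epsilon_{\rm apx}+\frac1P\ln T)$. ∎

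## References

[1] H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. COLT 2023.

[2] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[3] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[4] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028, 2024.

[5] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[7] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release: efficient algorithms and hardness results. STOC 2009.

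[8] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.

[9] S. Gilbert, X. Liu, H. Yu. On differentially private online collaborative recommendation systems. arXiv:1510.08546, 2015.

[10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[11] M. Herbster, M. Warmuth. Tracking the best linear predictor. JMLR 1, 2001.

[12] J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC 2013.

[13] B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.

[14] N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation 108(2), 1994.

[15] M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. PVLDB 10(6), 2017.

[16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

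[17] G. Tardos. Optimal probabilistic fingerprint codes. Journal of the ACM 55(2), 2008.
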